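# Semilocal convergence of a k-step iterative process for conservative problems whose potential is smooth only near the critical and boundary values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$-step Newton method with frozen derivative for the conservative Dirichlet problem $\Delta x+\Phi'(x)=0$ on a smooth bounded domain of $\mathbb R^d$. The usual proof of order $k+1$ asks the force $\Phi'$ to have a Lipschitz derivative. We show that, after a change of unknown which moves the level sets, this regularity is needed only near the critical values and the boundary values of the solution. At all other levels the potential $\Phi$ may be any bounded measurable function, so the force may be discontinuous, nowhere differentiable or a distribution.

For the transformed equation we prove a theorem of Kantorovich type whose Lipschitz constant depends on the rough part of $\Phi$ only through its supremum. Local convergence with R-order at least $k+1$ follows at every nondegenerate Lipschitz solution whose critical and boundary values avoid the rough levels. Around a nondegenerate solution of a smooth problem, one ball of starting points serves for all uniformly small perturbations of the potential supported in a fixed compact set without critical or boundary values. An example shows that the accompanying uniqueness statement fails at a critical value.

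**Keywords:** nonlinear equations, order of convergence, iterative methods, semilocal convergence, conservative problems, nondifferentiable operators.

**Mathematics Subject Classification:** 47J25, 65J15, 35J61, 35R35.

## 1 Introduction

Oscillations without friction, steady vortices and equilibria of reacting media are all described by a force that derives from a potential. They lead to the conservative problem

$$\Delta x+\phi(x)=0\ \text{ in }\Omega\subset\mathbb R^d,\qquad x=\gamma\ \text{ on }\partial\Omega,\qquad \phi=\Phi'. \tag{1}$$

For $d=1$ this is the two-point problem $x''+\phi(x)=0$. In many models the force is not smooth. It jumps at the edge of a vortex patch, and it concentrates on a single level at a thin flame front.

Once (1) is written as an equation $F(y)=0$ between Banach spaces, it can be solved by the $k$-step process

$$y_n^{(0)}=y_n,\qquad y_n^{(j)}=y_n^{(j-1)}-\Gamma_nF\big(y_n^{(j-1)}\big)\quad(1\le j\le k),\qquad y_{n+1}=y_n^{(k)}, \tag{2}$$

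where $\Gamma_n=F'(y_n)^{-1}$. One linear operator serves for a whole cycle, and the order is $k+1$ [16]. Hernández-Verón, Martínez and Teruel [13] study the semilocal convergence of (2) when $F'$ is Lipschitz. They apply it to (1) with $d=1$, and there they require $\phi'$ to be Lipschitz.

Much work has gone into weakening this kind of hypothesis. Ezquerro and Hernández [9] allow a general modulus of continuity for $F'$. Secant-type methods have been analyzed for nondifferentiable operators [3, 12]. Semismooth Newton methods converge superlinearly for suitable Lipschitz nonlinearities [17], and have recently been combined with frozen derivatives [2]. D. and G. Wachsmuth [18] prove that the sign function is differentiable, in suitable spaces, at functions whose gradient does not vanish on their zero set. They deduce superlinear convergence for bang-bang control problems. None of these results recovers the order $k+1$ for a general rough force.

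Our aim is to show that the full order survives when the force has no regularity at all, except near the critical and boundary values of the solution. For a Morse solution with constant boundary data, these values form a finite set. Elsewhere we only assume that the *potential* is bounded and measurable.

The idea is to change the unknown. Where $\Phi$ is smooth, we correct the graph of $x$ vertically, as usual. Where $\Phi$ is rough, we correct it horizontally. The rough part of $\Phi$ is then evaluated once, along a fixed function, and is never differentiated. A single scalar unknown describes both motions, and we apply (2) to its equation.

Horizontal motion alone is the classical hodograph transformation [8, 14], which requires the absence of critical points. Constantin and Strauss [5] use it for water waves with discontinuous vorticity. Newton-type iterations that move a single free boundary are also well known [10]. Our linear theory rests on Dong's estimate for laminates [7], and the majorant argument for (2) is classical [6, 15]. To our knowledge, what is new is the convergence theory for arbitrary bounded potentials, in every dimension and for solutions with critical points, with constants that do not depend on the roughness. For $d=1$ the problem can also be reduced to quadratures, so the main interest is in $d\ge2$.

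Section 2 introduces the new unknown and proves the semilocal theorem. Section 3 shows that every nondegenerate solution satisfying the above restriction is accessible. Section 4 gives existence, uniqueness and convergence for a whole family of rough problems at once, and examines what happens at a critical value.

## 2 Semilocal convergence

Let $\Omega$ be a bounded domain with $C^\infty$ boundary, and let $\gamma\in C^\infty(\overline\Omega)$. We write

$$\Phi=\Phi_0+\Psi. \tag{3}$$

Here $\phi_0=\Phi_0'$ has a locally Lipschitz derivative, and $\Psi$ is a bounded Borel function that vanishes outside a compact set $\Sigma$. We call $\Sigma$ the set of *rough levels*. The action of the problem is

$$J(x)=\int_\Omega\Big(\tfrac12|\nabla x|^2-\Phi(x)\Big)\,dt .$$

Since $\Phi'$ need not be a function, we use the weak formulation that is customary for free boundary problems (compare [1]). A *solution* of (1) is a Lipschitz function $x$, equal to $\gamma$ on $\partial\Omega$, such that

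$$\int_\Omega\big(\nabla x\cdot\nabla\omega-\phi_0(x)\,\omega\big)=0\qquad\text{for all }\omega\in C_c^\infty\big(\Omega\setminus x^{-1}(\Sigma)\big), \tag{4}$$

$$\int_\Omega\Big[\big(\tfrac12|\nabla x|^2-\Phi(x)\big)\operatorname{div}\xi-\nabla x\cdot D\xi\,\nabla x\Big]=0\qquad\text{for all }\xi\in C_c^\infty(\Omega;\mathbb R^d). \tag{5}$$

For $d=1$, condition (5) is the conservation of the energy $\frac12x'^2+\Phi(x)$. At a jump of $\Phi$ it expresses the two-phase Bernoulli condition.

If $\Psi$ is Lipschitz, we denote by $\phi$ a locally bounded Borel representative of $\Phi'$ that equals $\phi_0$ outside $\Sigma$. A bounded weak solution of (1) in the usual sense then belongs to $W^{2,\nu}$ for all $\nu<\infty$. Testing with $\xi\cdot\nabla x$ shows that it satisfies (5), and (4) is clear. Lemma 3 gives the converse for the solutions that we consider.

**The new unknown.** A *frame* consists of $z,\chi\in C^\infty(\overline\Omega)$, $V\in C_c^\infty(\Omega;\mathbb R^d)$ and $\rho>0$, with $z=\gamma$ on $\partial\Omega$, such that the map

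$$P(s,r)=\big(s-rV(s),\ z(s)+r\chi(s)\big),\qquad s\in\overline\Omega,\quad |r|\le\rho,$$

has the following properties:

- **(F₁)** $\rho\|DV\|_\infty<1$ and $\det DP>0$.
- **(F₂)** $z(s)+r\chi(s)\notin\Sigma$ whenever $s\in\operatorname{supp}\chi$ and $|r|\le\rho$.

Thus $\chi=0$ near the compact set $S=z^{-1}(\Sigma)$. On $S$ we have $V\cdot\nabla z=\det DP(\cdot,0)>0$, so $S\subset\Omega$ and $\nabla z\ne0$ there.

The new unknown $y$ represents the function $x_y$ whose graph is the image under $P$ of the graph of $y$:

$$x_y\big(\Theta_y(s)\big)=z(s)+\chi(s)y(s),\qquad \Theta_y(s)=s-y(s)V(s). \tag{6}$$

Write $\operatorname{cof}A=(\det A)A^{-T}$. For $p\in\mathbb R^d$, define $q\in\mathbb R^d$ and $\kappa\in\mathbb R$ by

$$(-q,\kappa)=\operatorname{cof}DP(s,r)\,(-p,1).$$

Both are polynomials in $(r,p)$ with smooth coefficients, and both are affine in $p$. Moreover, $\kappa=\det(I-rDV-V\otimes p)$. We set

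$$\Lambda(s,r,p)=\frac{|q|^2}{2\kappa}-\big[\Phi_0(z+r\chi)+\Psi(z)\big]\kappa,$$

$$F(y)=-\operatorname{div}\Lambda_p(s,y,\nabla y)+\Lambda_r(s,y,\nabla y). \tag{7}$$

Notice that the argument of $\Psi$ does not contain the unknown.

A Lipschitz function $y$ vanishing on $\partial\Omega$ is *$M$-admissible* if

$$|y|\le\rho-1/M,\qquad |\nabla y|\le M,\qquad \kappa(s,y,\nabla y)\ge 1/M\quad\text{a.e.}$$

It is *admissible* if this holds for some $M$. In that case $F(y)\in H^{-1}(\Omega)$.

**The spaces.** Fix $0<\mu<1$. Write $s\sim s'$ if $z(s)=z(s')$, or if neither point belongs to $S$. Let $\mathcal A$ be the space of $f\in L^\infty(\Omega)$ for which there is a constant $L$ with

$$|f(s)-f(s')|\le L|s-s'|^\mu\qquad\text{for all }s\sim s'\text{ outside some null set.}$$

Its norm is $\|f\|_\infty+\inf L$. So Hölder continuity is required along the rough levels, but not across them. The space $\mathcal A$ is a Banach algebra containing $C^{0,\mu}(\overline\Omega)$, and

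$$\|\Psi(z)\|_{\mathcal A}\le\sup|\Psi|. \tag{8}$$

Finally, let

$$X=\{y\in H_0^1(\Omega):\nabla y\in\mathcal A^d\},\qquad Y=\{\operatorname{div}f:f\in\mathcal A^d\}.$$

We give $X$ the norm $\|y\|=\|\nabla y\|_{\mathcal A}$ and $Y$ the quotient norm. We can now state the semilocal result.

**Theorem 1.** *Fix a frame, $\mu\in(0,1)$ and $M\ge1$. There are positive constants $R_0$, $K$ and $C$, depending only on these data and on $\Omega$, $\Sigma$ and $\Phi_0$, with the following property. Let $\sup|\Psi|\le M$, and let $y_0\in X$ be $M$-admissible with $\|y_0\|\le M$. Suppose that*

- **(C₁)** *$\Gamma_0=F'(y_0)^{-1}\in\mathcal L(Y,X)$ exists, $\|\Gamma_0\|\le\beta$ and $\|\Gamma_0F(y_0)\|\le\eta$;*
- **(C₂)** *$h=K\beta\eta<\frac12$ and $R=\dfrac{2\eta}{1+\sqrt{1-2h}}<R_0$.*

*Then, for every $k\ge1$, the process (2) is well defined, stays in $\overline{B(y_0,R)}$ and converges to a function $y^*$ such that $x^*=x_{y^*}$ solves (1). There is a sequence $\varepsilon_n\to0$, with $\varepsilon_0=R$, such that*

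$$\|y_n-y^*\|\le\varepsilon_n,\qquad \|x_{y_n}-x^*\|_\infty\le C\varepsilon_n,\qquad \varepsilon_{n+1}\le\Big(\frac{K\beta}{\sqrt{1-2h}}\Big)^k\varepsilon_n^{\,k+1}. \tag{9}$$

*In particular, the R-order is at least $k+1$. Moreover, $x^*$ is the only solution of the form $x_y$ with $\|y-y_0\|<\min\{R_0,\frac{2}{K\beta}-R\}$.*

The proof needs several lemmas. From now on, $c$ and $C$ denote positive constants that may change from line to line.

### 2.1 The change of unknown

By (F₁), $s\mapsto s-rV(s)$ is a diffeomorphism of $\overline\Omega$ for each $r$. Hence $P(\overline\Omega,r)$ is the graph of a smooth function $z_r$. Differentiating $z_r(s-rV)=z+r\chi$, we obtain

$$(\partial_rz_r)(s-rV)=\chi+(\nabla z+r\nabla\chi)\cdot(I-rDV)^{-1}V=\frac{\det DP}{\det(I-rDV)}>0. \tag{10}$$

So $P$ is a diffeomorphism onto the tube $\{(t,u):z_{-\rho}(t)\le u\le z_\rho(t)\}$.

Let $x$ be a Lipschitz function, equal to $\gamma$ on $\partial\Omega$, whose graph lies in this tube. Write $P^{-1}(t,x(t))=(s(t),r(t))$. We call $x$ *$M$-transversal* if

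$$|r(t)|\le\rho-1/M,\qquad|\nabla x|\le M,\qquad \chi(s(t))+V(s(t))\cdot\nabla x(t)\ge1/M\quad\text{a.e.}$$

**Lemma 2.** *There are $M'$ and $C$, depending only on $M$ and the frame, such that:*

*(i) If $y$ is $M$-admissible, then $\Theta_y$ is a $C$-bi-Lipschitz map of $\overline\Omega$ onto itself and $x_y$ is $M'$-transversal. If $x$ is $M$-transversal, then $x=x_y$ for a unique admissible $y$, and this $y$ is $M'$-admissible.*

*(ii) $J(x_y)=\int_\Omega\Lambda(s,y,\nabla y)\,ds$ for admissible $y$.*

*(iii) If $y$ and $\tilde y$ are $M$-admissible, then, pointwise,*

$$C^{-1}|y-\tilde y|\le|x_y-x_{\tilde y}|\circ\Theta_y\le C|y-\tilde y|.$$

**Proof.** The Jacobian of $\Theta_y$ is $\kappa(s,y,\nabla y)$. Since $\operatorname{cof}(DP^{-1})=(DP)^T/\det DP$, the Jacobian of $t\mapsto s(t)$ is

$$\big(\chi(s(t))+V(s(t))\cdot\nabla x(t)\big)/\det DP .$$

Both maps are the identity outside $\operatorname{supp}V$. Both Jacobians are affine in the gradient, with continuous coefficients.

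Suppose that one of these Jacobians is at least $c>0$. Replace $y$, or $x$, by a fine mollification near $\operatorname{supp}V$. The resulting maps are smooth and have Jacobian at least $c/2$. Extended by the identity, they are proper local diffeomorphisms of $\mathbb R^d$, and hence diffeomorphisms. Their derivatives and the inverses of their derivatives are uniformly bounded. Their uniform limit is therefore bi-Lipschitz, and it maps $\overline\Omega$ onto itself.

Thus, in either direction, the image of the graph is again a Lipschitz graph. The two maps are then inverse to each other and have reciprocal Jacobians. This proves (i).

The vector $(-q,\kappa)$ is normal to the graph of $x_y$, so $\nabla x_y\circ\Theta_y=q/\kappa$. By (F₂), $\Psi(z+\chi y)=\Psi(z)$. A change of variables gives (ii).

The upper bound in (iii) follows from

$$(x_y-x_{\tilde y})\circ\Theta_y=\chi\,(y-\tilde y)+x_{\tilde y}\circ\Theta_{\tilde y}-x_{\tilde y}\circ\Theta_y .$$

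For the lower bound, put $t=\Theta_y(s)$ and write $(t,x_{\tilde y}(t))=P(s',\tilde y(s'))$. Since $P^{-1}$ is Lipschitz on vertical segments of the tube,

$$|s-s'|+|y(s)-\tilde y(s')|\le C|x_y(t)-x_{\tilde y}(t)|.$$

The Lipschitz continuity of $\tilde y$ finishes the proof. □

We next check that the new equation is elliptic. For $\zeta\in\mathbb R^d$, put $(-\dot q,\dot\kappa)=\operatorname{cof}DP\,(-\zeta,0)$. Since $q$ and $\kappa$ are affine in $p$,

$$\zeta\cdot\Lambda_{pp}\zeta=\frac1\kappa\Big|\dot q-\frac{\dot\kappa}{\kappa}\,q\Big|^2 .$$

This vanishes only if $(-\zeta,0)$ is parallel to $(-p,1)$, that is, only if $\zeta=0$. By compactness,

$$\Lambda_{pp}\ge c(M)\,I\qquad\text{whenever }|r|\le\rho,\ |p|\le M,\ \kappa\ge1/M. \tag{11}$$

**Lemma 3.** *Let $y$ be admissible. Then $F(y)=0$ if and only if $x_y$ is a solution of (1). If $\Psi$ is Lipschitz, this is also equivalent to $\Delta x_y+\phi(x_y)=0$ in the usual weak sense.*

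**Proof.** Put $x=x_y$. For Lipschitz $\omega$ and $\xi$, with $\omega=0$ on $\partial\Omega$ and $\xi$ compactly supported, consider

$$x_\varepsilon=(x+\varepsilon\omega)\circ(\mathrm{id}+\varepsilon\xi)^{-1}.$$

Then

$$J(x_\varepsilon)=\int_\Omega\Big[\tfrac12\big|(I+\varepsilon D\xi)^{-T}\nabla(x+\varepsilon\omega)\big|^2-\Phi(x+\varepsilon\omega)\Big]\det(I+\varepsilon D\xi).$$

If the support of $\omega$ does not meet $x^{-1}(\Sigma)$, the derivative at $\varepsilon=0$ is the sum of the left sides of (4) and (5).

Suppose that $x$ is a solution, and let $w$ be a Lipschitz function vanishing on $\partial\Omega$. By (6), $x_{y+\varepsilon w}=x_\varepsilon$ for

$$\omega=(\chi w)\circ\Theta_y^{-1},\qquad \xi=-(wV)\circ\Theta_y^{-1}.$$

By (F₂), the support of $\omega$ avoids $x^{-1}(\Sigma)$. Conditions (4) and (5) extend to these test functions by density. Hence Lemma 2(ii) gives $\langle F(y),w\rangle=0$.

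Conversely, suppose that $F(y)=0$, and take any smooth, compactly supported $\omega$ and $\xi$. The values of $x_\varepsilon$ and $\nabla x_\varepsilon$ at $t+\varepsilon\xi(t)$ differ by $O(\varepsilon)$ from those of $x$ and $\nabla x$ at $t$. So $x_\varepsilon$ is transversal, with a uniform constant, for small $\varepsilon$. By Lemma 2, $x_\varepsilon=x_{y+w}$, where $y+w$ is uniformly admissible and $\|w\|_\infty\le C|\varepsilon|$.

Since $\kappa$ is affine in $p$, it remains bounded below along the segment from $y$ to $y+w$. Taylor's formula, (11) and Young's inequality give

$$J(x_\varepsilon)-J(x)\ge\langle F(y),w\rangle+\int_\Omega\big(c|\nabla w|^2-C|w||\nabla w|-C|w|^2\big)\ge-C\varepsilon^2 .$$

This holds for both signs of $\varepsilon$. Therefore the derivative of $J(x_\varepsilon)$ at $0$ vanishes whenever it exists. This proves (4) and (5).

Finally, let $\Psi$ be Lipschitz. On $S$ we have $x\circ\Theta_y=z$ and $\nabla z\neq0$, so the preimage under $x$ of a null subset of $\Sigma$ is null. Hence $\Phi'(x(t))$ exists and equals $\phi(x(t))$ for almost every $t$. By dominated convergence, $J(x+\varepsilon\omega)$ is differentiable at $0$ for every $\omega\in C_c^\infty(\Omega)$, and we obtain the usual weak equation. The reverse implication was noted after (5). □

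### 2.2 The Lipschitz condition

We use the following time-independent case of a theorem of Dong [7]. Write points of $\mathbb R^d$ as $(\bar s,s_d)$, and let $\bar D$ be the gradient in $\bar s$.

> Let $a$ be a bounded, uniformly elliptic matrix and $f$ a bounded vector field on a ball. Suppose that both are $\mu$-Hölder in $\bar s$, uniformly in $s_d$, and measurable in $s_d$. Let $w\in H^1$ solve $\operatorname{div}(a\nabla w-f)=0$. Then, on the concentric ball of half the radius, $w$ is Lipschitz, and $\bar Dw$ and $U=(a\nabla w-f)_d$ are $\mu$-Hölder in all variables. Their norms are bounded by a constant times the sum of $\|w\|_2$ and the partial Hölder norm of $f$. The constant depends only on $d$, $\mu$, the ball, the ellipticity and the partial Hölder norm of $a$.

For $d=1$ this is immediate, since $U$ is constant.

**Lemma 4.** *If $a\in\mathcal A^{d\times d}$ is uniformly elliptic, then $w\mapsto\operatorname{div}(a\nabla w)$ is an isomorphism from $X$ onto $Y$. The norm of its inverse is bounded in terms of $\|a\|_{\mathcal A}$, the ellipticity constant and the fixed data.*

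**Proof.** Given $f\in\mathcal A^d$, the Lax–Milgram theorem gives a unique $w\in H^1_0$ with $\operatorname{div}(a\nabla w-f)=0$. It satisfies $\|w\|_{H^1}\le C\|f\|_\infty$.

Near a point of $\overline\Omega\setminus S$, both $a$ and $f$ are Hölder continuous. There the classical $C^{1,\mu}$ estimate applies, up to the boundary [11, §8.11].

Near a point of $S$, choose smooth coordinates whose last coordinate is $z$. The transformed equation satisfies the hypotheses of Dong's theorem. So $\bar Dw$ and $U$ are Hölder continuous, and

$$\partial_dw=\frac1{a_{dd}}\Big(U+f_d-\sum_{i<d}a_{di}\,\partial_iw\Big)$$

satisfies locally the inequality that defines $\mathcal A$.

A finite partition of unity now gives $\|w\|\le C\|f\|_{\mathcal A}$. □

Fix $\nu>\max\{2,d/(1-\mu)\}$. For $g\in L^\nu$, the solution of $\Delta v=g$ with zero boundary values lies in $W^{2,\nu}$. This space embeds compactly in $C^{1,\mu}(\overline\Omega)$, and $g=\operatorname{div}\nabla v$. Hence

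$$L^\nu(\Omega)\subset Y\quad\text{with compact inclusion.} \tag{12}$$

**Lemma 5.** *There are $R_0$, $K$ and $C$, with the dependence stated in Theorem 1, such that the following hold for $\Psi$ and $y_0$ as in that theorem and all $y,\tilde y\in B(y_0,R_0)$.*

*(i) The function $y$ is $2M$-admissible. The map $F:B(y_0,R_0)\to Y$ is Fréchet differentiable, and*

$$\|F'(y)-F'(\tilde y)\|\le K\|y-\tilde y\|.$$

*(ii) If $F_0$ is the operator corresponding to $\Psi=0$, then*

$$\|F(y)-F_0(y)\|_Y+\|F'(y)-F_0'(y)\|\le C\sup|\Psi|.$$

*(iii) The operator $F'(y):X\to Y$ is invertible if and only if $F'(y)w=0$ has only the zero solution in $X$, or equivalently in $H_0^1$. In that case $\|F'(y)^{-1}\|\le C(1+\beta_0)$, where $\beta_0$ is the norm of the inverse as an operator from $H^{-1}$ to $H^1_0$.*

**Proof.** The norm of $X$ controls $y$ and $\nabla y$ uniformly. This gives $R_0$ and the admissibility.

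Put $v=z+\chi y$. The function $\Lambda_p(s,y,\nabla y)$ is a polynomial, with smooth coefficients, in

$$y,\quad\nabla y,\quad1/\kappa,\quad\Phi_0(v),\quad\Psi(z).$$

The same is true of $\Lambda_r$, with $\phi_0(v)$ added to the list. We examine these factors as functions of $y$.

- The maps $y\mapsto y$ and $y\mapsto\nabla y$ are bounded and linear, with values in $\mathcal A$ and $\mathcal A^d$.
- Since $\kappa\ge1/(2M)$, the function $1/\kappa$ is bounded in $\mathcal A$. Inversion in a Banach algebra is smooth, with derivatives bounded in terms of the norm of the inverse.
- The map $y\mapsto\Phi_0(v)$ takes values in $W^{1,\infty}\subset\mathcal A$, and its derivative is $w\mapsto\phi_0(v)\chi w$. This derivative is Lipschitz in $y$, because $\phi_0'$ is locally Lipschitz.
- For the same reason, $y\mapsto\phi_0(v)$ has a Lipschitz derivative as a map into $L^\infty$.
- The factor $\Psi(z)$ does not depend on $y$, and it is bounded by (8).

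Thus $\Lambda_p$ and $\Lambda_r$ define maps into $\mathcal A^d$ and $L^\infty$ with Lipschitz derivatives. Together with (12), this proves (i). Since $F$ is affine in $\Psi(z)$, it also proves (ii).

The derivative is the symmetric operator

$$F'(y)w=-\operatorname{div}(\Lambda_{pp}\nabla w)-\operatorname{div}(\Lambda_{pr}w)+\Lambda_{rp}\cdot\nabla w+\Lambda_{rr}w. \tag{13}$$

Here $\Lambda_{pp}$ and $\Lambda_{pr}$ are bounded in $\mathcal A$, and $\Lambda_{rr}$ is bounded in $L^\infty$. The first term is an isomorphism, by (11) and Lemma 4. The remaining terms are compact, by (12) and the compactness of $X\subset C^{0,\mu}$. So $F'(y)$ is Fredholm of index zero, and it is invertible exactly when it is injective on $X$.

If it is invertible and $w\in H_0^1$ solves $F'(y)w=0$, symmetry shows that $w$ is orthogonal to $L^\infty\subset Y$. Hence $w=0$. This proves the equivalences in (iii).

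Finally, the norm in $Y$ of the last three terms of (13) is at most $C\|\nabla w\|_\nu$. Using $\|\nabla w\|_\nu\le\varepsilon\|\nabla w\|_\infty+C_\varepsilon\|\nabla w\|_2$, we obtain

$$\|w\|\le C\big(\|F'(y)w\|_Y+\|\nabla w\|_2\big).$$

Since $Y\subset H^{-1}$ continuously, the bound for the inverse follows. □

By (13), each step of (2) is a linear elliptic problem with bounded coefficients. By Lemma 5(iii), the bound $\beta$ can be obtained from an estimate in the energy norm.

### 2.3 Recurrence relations

We may assume $\eta>0$. Let $Q(\tau)=\frac12K\beta\tau^2-\tau+\eta$, whose smaller root is $R$. Apply (2) to $Q$:

$$\tau_0=0,\qquad\tau_n^{(0)}=\tau_n,\qquad \tau_n^{(j)}=\tau_n^{(j-1)}+\frac{Q(\tau_n^{(j-1)})}{1-K\beta\tau_n},\qquad\tau_{n+1}=\tau_n^{(k)}.$$

Since $Q(\tau)=(R-\tau)\big(1-\frac12K\beta(R+\tau)\big)$, we have

$$R-\tau_n^{(j)}=\big(R-\tau_n^{(j-1)}\big)\,\frac{K\beta\big(\frac12(R+\tau_n^{(j-1)})-\tau_n\big)}{1-K\beta\tau_n}. \tag{14}$$

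Moreover, $1-K\beta R=\sqrt{1-2h}$. By induction, the scalar iterates increase and stay below $R$. Their limit is a root of $Q$, so it equals $R$.

**Lemma 6.** *Under the hypotheses of Theorem 1, the process (2) is well defined, and for $n\ge0$ and $1\le j\le k$,*

$$\|y_n^{(j)}-y_n^{(j-1)}\|\le\tau_n^{(j)}-\tau_n^{(j-1)},\qquad\|\Gamma_0F(y_n^{(j)})\|\le Q(\tau_n^{(j)}).$$

**Proof.** We argue by induction, starting from $\|\Gamma_0F(y_0)\|\le Q(0)$. The previous steps give $\|y_n-y_0\|\le\tau_n<R$. By Lemma 5(i) and Banach's lemma, $\Gamma_n$ exists and

$$\|\Gamma_nF'(y_0)\|\le(1-K\beta\tau_n)^{-1}.$$

This yields the first inequality. Put $w=y_n^{(j)}-y_n^{(j-1)}$ and $\delta=\tau_n^{(j)}-\tau_n^{(j-1)}$. Then

$$F(y_n^{(j)})=\int_0^1\big[F'(y_n^{(j-1)}+\theta w)-F'(y_n)\big]w\,d\theta .$$

Consequently,

$$\|\Gamma_0F(y_n^{(j)})\|\le K\beta\big(\tau_n^{(j-1)}-\tau_n+\tfrac12\delta\big)\delta=Q(\tau_n^{(j)}).\qquad\square$$

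### 2.4 Main result

**Proof of Theorem 1.** By Lemma 6, the iterates stay in $\overline{B(y_0,R)}$ and converge to a zero $y^*$ of $F$, with

$$\|y_n-y^*\|\le\varepsilon_n:=R-\tau_n.$$

By Lemma 3, $x_{y^*}$ solves (1). The fraction in (14) is at most $K\beta\varepsilon_n/\sqrt{1-2h}$. Together with Lemma 2(iii), this gives (9).

Let $x_y$ be a solution with $y$ in the stated ball. Then $F(y)=0$ by Lemma 3, and

$$\Big\|I-\Gamma_0\int_0^1F'\big(y^*+\theta(y-y^*)\big)\,d\theta\Big\|\le\frac{K\beta}2\big(\|y^*-y_0\|+\|y-y_0\|\big)<1 .$$

So the integral is an invertible operator. It maps $y-y^*$ to $F(y)-F(y^*)=0$, and therefore $y=y^*$. □

## 3 On the accessibility of the iterative process

Theorem 1 starts from a frame and looks for the solution in the space $X$. We now show that both requirements are met automatically when the rough levels avoid the critical and boundary values.

Following Clarke [4], we call $t\in\Omega$ a *regular point* of a Lipschitz function $x$ if some vector $e$ satisfies $e\cdot\nabla x\ge1$ almost everywhere near $t$. The other points are *critical*, and their images are the *critical values*. For $C^1$ functions these are the usual notions. The *boundary values* are the elements of $\gamma(\partial\Omega)$.

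**Theorem 7.** *Let $x^*$ be a solution of (1) such that*

**(N)** *$\Sigma$ contains no critical value and no boundary value of $x^*$.*

*Then there are a frame, an exponent $\mu\in(0,1)$ and an admissible $y^*\in X$ with $x^*=x_{y^*}$ and $F(y^*)=0$.*

*Suppose also that $x^*$ is nondegenerate, meaning that $F'(y^*)w=0$ has only the zero solution in $H_0^1$. Then there is $R_1>0$ such that, for every $k\ge1$ and every $y_0\in B(y^*,R_1)\subset X$, the process (2) converges to $y^*$ and satisfies (9).*

The critical and boundary values form a compact set. Suppose that a locally bounded Borel potential is of class $C^{2,1}$ near this set. A cutoff then writes it in the form (3), with (N), on any bounded interval. Thus (N) restricts the potential only near that set.

**Lemma 8.** *If $x^*$ satisfies (N), then it is transversal in some frame.*

**Proof.** The set $(x^*)^{-1}(\Sigma)$ is a compact set of regular points of $\Omega$. Cover it by finitely many balls, compactly contained in $\Omega$, on each of which $e_l\cdot\nabla x^*\ge1$ for some vector $e_l$. Choose smooth $\zeta_l\ge0$ supported in these balls, with $\sum\zeta_l\le1$ everywhere and $\sum\zeta_l=1$ near the set. Put

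$$V=\sum\zeta_le_l,\qquad\chi=1-\sum\zeta_l.$$

Then $\chi+V\cdot\nabla x^*\ge1$ almost everywhere, and $x^*(\operatorname{supp}\chi)$ is at positive distance from $\Sigma$.

Cut off $x^*-\gamma$ at distance $\varepsilon$ from the boundary, mollify at a smaller scale, and add $\gamma$. This gives smooth functions $z$, equal to $\gamma$ on $\partial\Omega$. They have uniformly bounded gradients and converge uniformly to $x^*$ as $\varepsilon\to0$. Since $\chi$ and $V$ are smooth, $\chi+V\cdot\nabla z\ge3/4$ for small $\varepsilon$.

We can therefore choose $\rho$, independently of small $\varepsilon$, so that (F₁) and (F₂) hold and the expression (10) is at least $1/2$. For small $\varepsilon$ the graph of $x^*$ then lies in the tube, with

$$|r(t)|\le2\|x^*-z\|_\infty,\qquad |s(t)-t|\le\|V\|_\infty|r(t)|.$$

Both bounds tend to zero, so $x^*$ is transversal for small $\varepsilon$. □

**Lemma 9.** *If $y$ is admissible and $F(y)=0$, then $y\in X$ for some $\mu\in(0,1)$.*

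**Proof.** By Lemma 3, $x_y$ solves a smooth equation outside $x_y^{-1}(\Sigma)=\Theta_y(S)$. It is therefore locally $C^2$ there, up to the boundary. By the inverse function theorem, $y$ is locally $C^2$ in $\overline\Omega\setminus S$.

Now work in a small ball around a point of $S$, where $\chi=0$. Use coordinates $(\bar s,s_d)$ with $s_d=z$. The equation becomes

$$\operatorname{div}A=B,\qquad A=A\big(s,y,\nabla y,\Phi(s_d)\big).$$

Here $B$ is bounded and $A$ is a smooth function of its four arguments. By (11), $A_p$ is uniformly elliptic wherever $|p|$ is bounded and $\kappa$ is bounded below. For fixed $(s,r)$, these conditions describe a convex set of $p$.

Let $i<d$, and let $\delta_\varepsilon$ be the difference quotient in the direction $s_i$. Put $w=\delta_\varepsilon y$, which is uniformly bounded. The translation leaves $\Phi(s_d)$ unchanged. So for small $\varepsilon$,

$$\delta_\varepsilon A=a\nabla w+f_1,\qquad\delta_\varepsilon B=\partial_if_2,$$

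where $a$ is bounded and elliptic, and $f_1,f_2$ are bounded, all uniformly in $\varepsilon$. Indeed, $a$ is an average of $A_p$ over a segment in the convex set above, and $f_2$ is an average of translates of $B$.

Thus $\operatorname{div}(a\nabla w)=\operatorname{div}f$ with $f$ bounded. The De Giorgi–Nash theorem [11, Theorem 8.24] bounds $w$ locally in $C^{0,\mu}$ for some $\mu\in(0,1)$. Caccioppoli's inequality then gives, on small interior balls of radius $\varrho$,

$$\int_{B_\varrho}|\nabla w|^2\le C\varrho^{\,d-2+2\mu}.$$

Letting $\varepsilon\to0$, we find that $\bar Dy\in C^{0,\mu}$ and $\int_{B_\varrho}|\bar DA|^2\le C\varrho^{\,d-2+2\mu}$.

The last component $U=A_d$ satisfies $\partial_dU=B-\sum_{i<d}\partial_iA_i$. Hence its full gradient obeys the same integral bound. By Morrey's theorem [11, Theorem 7.19], $U\in C^{0,\mu}$. If $d=1$, this follows at once from $U'=B$.

Finally, $\partial A_d/\partial p_d\ge c$. Comparing the values of $U$ at two nearby points $s,s'$ outside a null set, we obtain

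$$|\partial_dy(s)-\partial_dy(s')|\le C\big(|s-s'|^\mu+|\Phi(s_d)-\Phi(s_d')|\big).$$

If $s\sim s'$, then $\Psi(s_d)=\Psi(s'_d)$, so the last term is at most $C|s-s'|$. A finite covering of $\overline\Omega$ shows that $\nabla y\in\mathcal A^d$, with the smallest of the exponents found. □

**Proof of Theorem 7.** Lemmas 8, 2, 3 and 9 give the first assertion.

If $x^*$ is nondegenerate, Lemma 5 shows that $F'(y_0)^{-1}$ exists and is uniformly bounded for $y_0$ near $y^*$. Moreover, $F(y_0)\to0$ as $y_0\to y^*$. So (C₁) and (C₂) hold in a ball around $y^*$, with fixed $M$ and $\beta$. The radius of uniqueness is at least $\min\{R_0,1/(K\beta)\}$. After shrinking the ball, the limit must therefore be $y^*$. □

Nondegeneracy was defined in a frame. The following criteria do not refer to one.

**Proposition 10.** *Let $x^*=x_{y^*}$ be a solution, with $y^*\in X$ admissible. It is nondegenerate in each of these cases:*

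*(a) $J(x)\ge J(x^*)+c\|x-x^*\|_2^2$ for all Lipschitz $x$ that equal $\gamma$ on $\partial\Omega$ and are uniformly close to $x^*$.*

*(b) $\Psi$ is Lipschitz and $\phi$ is nonincreasing on an open interval containing the range of $x^*$.*

*(c) $\Psi=0$ and $\Delta+\phi_0'(x^*)$ is injective on $H_0^1$.*

**Proof.** (a) Let $w\in X$ satisfy $F'(y^*)w=0$. By Lemma 2(ii), $J(x_{y^*+\varepsilon w})-J(x^*)=o(\varepsilon^2)$. By the hypothesis and Lemma 2(iii), the same difference is at least $c\varepsilon^2\|w\|_2^2$. So $w=0$, and Lemma 5(iii) applies.

(b) The concavity of $\Phi$ and the weak equation give $J(x)-J(x^*)\ge\frac12\|\nabla(x-x^*)\|_2^2$. This implies (a).

(c) Here $x^*$ and $y^*$ belong to $C^2(\overline\Omega)\cap C^3(\Omega)$. For $w\in C_c^\infty(\Omega)$, the derivative $\dot x$ of $x_{y^*+\varepsilon w}$ at $\varepsilon=0$ satisfies

$$\dot x\circ\Theta_{y^*}=\big(\chi+V\cdot(\nabla x^*\circ\Theta_{y^*})\big)\,w.$$

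The factor multiplying $w$ is Lipschitz and bounded below. So $w\mapsto\dot x$ extends to an isomorphism of $H_0^1$. Differentiating Lemma 2(ii) twice and using $J'(x^*)=0$, we get

$$\langle F'(y^*)w,w\rangle=\int_\Omega\big(|\nabla\dot x|^2-\phi_0'(x^*)\,\dot x^2\big).$$

By density and polarization, the two operators have isomorphic kernels. □

In particular, the order $k+1$ is attained for every nonincreasing force that is $C^{1,1}$ near the critical and boundary values of the solution. Such a force may have infinitely many jumps, or a Cantor part, at the other levels.

## 4 On the resolution of conservative problems with rough potentials

In Theorem 7, the starting point must be close to $y^*$ in $X$, and $\nabla y^*$ may be discontinuous. For potentials of small amplitude no knowledge of these discontinuities is needed, since the solution of the smooth problem is a valid starting point.

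### 4.1 Existence and uniqueness of the solution

**Theorem 11.** *Let $\bar x\in C^2(\overline\Omega)$ solve (1) with force $\phi_0$, and suppose that $\Delta+\phi_0'(\bar x)$ is injective on $H_0^1$. Let $\Sigma$ be a compact set containing no critical value and no boundary value of $\bar x$, and let $0<\mu<1$.*

*There are a frame, a function $\bar y\in X$ with $x_{\bar y}=\bar x$, and positive constants $\delta$, $R_1$ and $C$ such that the following hold for **every** Borel function $\Psi$ that vanishes outside $\Sigma$ and satisfies $\sup|\Psi|\le\delta$.*

*(i) Problem (1), with potential $\Phi_0+\Psi$, has exactly one solution $x_{y^*}$ with $y^*\in B(\bar y,R_1)$. Moreover, $\|y^*-\bar y\|\le C\sup|\Psi|$.*

*(ii) For every $k\ge1$ and every $y_0\in B(\bar y,\delta)$, the process (2) is well defined and*

$$\|y_n-y^*\|\le2^{-(k+1)^n},\qquad\|x_{y_n}-x_{y^*}\|_\infty\le C\,2^{-(k+1)^n}.$$

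*(iii) A neighborhood of $\bar x$ in $C^2(\overline\Omega)$, independent of $\Psi$, contains at most one solution.*

**Proof.** Lemmas 8 and 2 give the frame and $\bar y$. By the inverse function theorem, $\bar y\in C^2(\overline\Omega)$, so $\bar y\in X$. We have $F_0(\bar y)=0$, and $F_0'(\bar y)$ is invertible by Proposition 10(c) and Lemma 5(iii).

By Lemma 5(i) and (ii), for small $\delta$ condition (C₁) holds at every $y_0\in B(\bar y,\delta)$ with

$$\beta=2\|F_0'(\bar y)^{-1}\|,\qquad\eta=C\big(\|y_0-\bar y\|+\sup|\Psi|\big).$$

The constants $K$ and $R_0$ are the same for all these $y_0$ and $\Psi$. Put $R_1=\min\{R_0,1/(K\beta)\}$. Decrease $\delta$ so that always

$$h\le5/18,\qquad R\le1/2,\qquad\delta+R<R_1.$$

Theorem 1 at $y_0=\bar y$ gives (i). For the other starting points the limit lies in $B(\bar y,R_1)$, so it is the same $y^*$.

Since $h\le5/18$, we have $K\beta R/\sqrt{1-2h}\le1/2$. Then (9) gives $\varepsilon_n\le R\,2^{1-(k+1)^n}$, which proves (ii).

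Finally, let $x$ equal $\gamma$ on $\partial\Omega$ and be close to $\bar x$ in $C^2(\overline\Omega)$. Then $x$ is transversal. By the inverse function theorem, $x=x_y$ with $y$ close to $\bar y$ in $C^2(\overline\Omega)$, and hence in $X$. So (iii) follows from (i). □

**A particular case.** The test problem of [13] is the one-dimensional case of

$$\Delta x=e^x\ \text{ in }\Omega,\qquad x=0\ \text{ on }\partial\Omega .$$

Here $\Phi_0(u)=-e^u$. The solution $\bar x$ is smooth, and $\Delta-e^{\bar x}$ is injective. If $\Omega$ is an interval or a ball, the minimum is the only critical value, and $\Sigma$ can be any compact subset of $(\min\bar x,0)$. For a general $\Omega$, Sard's theorem shows that $\Sigma$ can fill the range of $\bar x$ up to a set of arbitrarily small measure.

Let $\zeta$ be a nonzero smooth function supported in $\Sigma$, with $|\zeta|\le1$. Theorem 11 applies to all the following potentials, with the same starting point and the same error bound.

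- $\Psi(u)=\delta\,\zeta(u)\sin\lambda u$, for every $\lambda$. The Lipschitz constant of $\phi'$, which enters the usual semilocal condition, grows like $\lambda^3$.
- $\Psi=\delta\,\mathbf 1_{[c_1,c_2]}$, with $[c_1,c_2]\subset\Sigma$. The force contains two Dirac masses, and (1) is a free boundary problem.
- $\Psi=\delta\,\zeta W$, where $W$ is any continuous nowhere differentiable function with $|W|\le1$.

For $d=1$, formula (7) is obtained from

$$\Lambda=\frac{(z'+r\chi'+p\chi)^2}{2(1-rV'-pV)}-\big[\Psi(z)-e^{z+r\chi}\big](1-rV'-pV).$$

Each cycle of (2) then consists of $k$ linear Sturm–Liouville problems with the same operator. The function $\Psi(z)$ is computed only once.

### 4.2 The restriction on the critical values

We show that Theorem 11(iii) is false if $\Sigma$ contains a critical value, even for smooth $\Psi$.

Take $\Omega=(-1,1)$, $\gamma=-1$, $\Phi_0(u)=2u$ and $\bar x(t)=-t^2$. The linearized operator $d^2/dt^2$ is injective. Let $\Sigma=[0,2]$, which contains the critical value $0$.

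For $0<\varepsilon<1/144$, choose a smooth $\Psi$ supported in $\Sigma$, with $\sup|\Psi|\le C\sqrt\varepsilon$. We require $\psi=\Psi'$ to be nondecreasing on $(-\infty,1]$, to vanish for $u\le\varepsilon$, and to equal $12\sqrt\varepsilon$ on $[2\varepsilon,1]$. Then $\bar x$ is still a solution.

The solutions are the fixed points of

$$T(x)(t)=\bar x(t)+\int_{-1}^1G(t,s)\,\psi(x(s))\,ds,$$

where the Green function satisfies $\frac12(1-|t|)(1-|s|)\le G(t,s)\le\frac12$. The map $T$ preserves order on functions that do not exceed $1$. Put

$$x_-=\bar x+3\varepsilon(1-|t|),\qquad x_+=\bar x+144\,\varepsilon .$$

We have $x_-\ge2\varepsilon$ for $|t|\le\sqrt\varepsilon/2$. Hence

$$T(x_-)-\bar x\ge12\sqrt\varepsilon\cdot\sqrt\varepsilon\cdot\tfrac38(1-|t|)\ge x_--\bar x .$$

Also, $\psi(x_+)=0$ for $|t|\ge12\sqrt\varepsilon$. Hence

$$T(x_+)-\bar x\le12\sqrt\varepsilon\cdot24\sqrt\varepsilon\cdot\tfrac12=x_+-\bar x .$$

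So $T$ maps the order interval $[x_-,x_+]$ into itself, and Schauder's theorem gives a fixed point $x$ there. It is different from $\bar x$, and $\|x''-\bar x''\|_\infty\le12\sqrt\varepsilon$. Thus arbitrarily small potentials produce two solutions in every $C^2$ neighborhood of $\bar x$.

## 5 Conclusion

After the change of unknown (6), the $k$-step process with frozen derivative keeps the order $k+1$ at nondegenerate solutions of conservative problems. The force needs a Lipschitz derivative only near the critical and boundary values. At the remaining levels a bounded potential is enough, and only its supremum enters the Lipschitz constant of the semilocal theorem. The restriction at the critical values cannot simply be removed. We have not treated roughness at the boundary values, nor the discretization of the linear problems (13).
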